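# The Exact Price of Unknown Dynamics in Extremum Seeking Control of MISO Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

This paper determines the least loss that extremum seeking control (ESC) must incur on a multi-input single-output (MISO) Hammerstein system with stable dynamics of unknown order. The horizon $T$ is known and the noise is Gaussian ARMA. The $m$ inputs act on a fixed number of nonredundant $C^3$ objectives, whose steady-state combination may be nonconvex but has a unique, nondegenerate, interior global minimizer. Among controllers whose input settles, the local minimax regret is $(r\sigma_{\rm s}+(m-r)\sigma_{\rm f}+o(1))\sqrt T$. Here $r$ is the rank of the Jacobian of the objectives at the minimizer, $\sigma_{\rm s}$ is the noise level at frequency zero, and $\sigma_{\rm f}\le\sigma_{\rm s}$ is given by an $H_\infty$ problem. One algorithm, which knows only $T$ and the input box, attains this value. The lower bound extends to all controllers under a condition on the nonlinearity that holds on every sufficiently small box around the minimizer. The optimal constant becomes $m\sigma_{\rm f}$ if the dynamics are known, and $m\sigma_{\rm s}$ if the input must vary slowly. Thus, when $\sigma_{\rm f}<\sigma_{\rm s}$, optimal settling ESC uses time-scale separation in exactly the $r$ directions in which the objectives conflict.

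**Keywords:** Extremum seeking control; MISO Hammerstein systems; time-scale separation; dither design; minimax regret.

## 1. Introduction

Extremum seeking control optimizes the steady state of an unknown plant by perturbing its input and demodulating its output. The classical theory makes the dither slow, so that the plant behaves like a static map [2, 3]. Fast ESC removes this time-scale separation for Hammerstein and Wiener plants, typically by using some knowledge of the dynamics [5–9]. Dither shapes have also been compared within a given scheme [4]. These works analyze particular loops. They do not say how well the best loop can perform, or whether a controller without a model has to be slow.

The question is sharpest for the MISO Hammerstein systems of Chen, Gao and Tan [1], who regard a time-scale separation as necessary [1, Remark 8]. In their model, several objectives reach one sensor through different filters. A fast dither may have a much better signal-to-noise ratio than a slow one, but it sees a different combination of the objectives. That a nonzero dither frequency can shift the stationary points of ESC is known [10]. The combination can be corrected by identifying the filters, but identification also costs performance.

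The natural measure of this trade-off is regret, the cumulative excess cost. For static strongly convex maps, regret of order $m\sqrt T$ is unavoidable [11], and the exact constant for the final error is known for quadratics [12]. For linear systems with bandit feedback, rates of order $\sqrt T$ up to logarithms are available [13, 14]. Closest to this work are two results on optimal exploration in scalar static problems. Wang et al. [15] optimize an approximation of the regret. Gradina [16] proves a sharp local minimax constant in a model where only the injected probe carries information. Neither involves unknown dynamics. To our knowledge, no exact performance limit has been proved for ESC of a dynamic plant.

This paper gives such a limit, under Assumptions 1–3 below. It makes three contributions.

1. Among settling controllers, the optimal regret constant is $r\sigma_{\rm s}+(m-r)\sigma_{\rm f}$, and one model-free algorithm attains it. The lower bound holds for all controllers when $r=0$, when $\sigma_{\rm f}=\sigma_{\rm s}$, or under Assumption 4 (Theorem 1).
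2. The constant is $m\sigma_{\rm f}$ for known dynamics and $m\sigma_{\rm s}$ for slow controllers. With no restriction on the controller, ignorance of the dynamics raises the constant if and only if $r>0$ and $\sigma_{\rm f}<\sigma_{\rm s}$ (Theorem 2).
3. A settling controller is suboptimal if it dithers fast in a direction of conflict. When $\sigma_{\rm f}<\sigma_{\rm s}$, it is also suboptimal if it is slow in a direction without conflict (Corollary 3).

The mechanism is as follows. Along a direction in which every objective is stationary, a small error in the filters has no first-order effect, so a rough calibration permits fast dithering. Along a direction of conflict, a change of the filters confined to low frequencies moves the optimum and is invisible to a fast dither.

Several tools are borrowed. These are local minimaxity [20], Bayesian bounds at the scale $T^{-1/4}$ [16, 17], exploration followed by commitment [15, 16], and Elfving's duality for optimal designs [18, 19]. The main new tool reduces a lower bound for all adaptive inputs to an inequality between pairs of input values.

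Section 2 states the problem and Section 3 gives the algorithm. Section 4 contains the main results, Section 5 computes examples, and Section 6 concludes. The supporting lemmas are proved in the appendices.

## 2. Problem Formulation

### 2.1. *MISO Hammerstein systems*

Let $U\subset\mathbb R^m$ be a compact box and $J:U\to\mathbb R^l$ a vector of objectives. As in [1], the plant is

$$x_k=Ax_{k-1}+BJ(u_{k-1}),\qquad y_k=Cx_k,\qquad z_k=y_k+e_k .$$

With $h_s=CA^{s-1}B\in\mathbb R^{1\times l}$ and $\zeta_k=CA^kx_0$, the measurement is

$$z_k=\zeta_k+\sum_{s=1}^k h_sJ(u_{k-s})+e_k. \tag{1}$$

Put $H(\omega)=\sum_{s\ge1}h_se^{-\mathrm js\omega}$ and $G=H(0)$. The steady-state cost is $Q=GJ$, and $\Delta=Q-\min_UQ$. We write $\mathrm DJ$ for the Jacobian and $\mathbf e_i$ for the unit vectors.

**Assumption 1.** $J\in C^3(U)$. The cost $Q$ has a unique global minimizer $u^*$, which is interior to $U$, and $K=\nabla^2Q(u^*)$ is positive definite.

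**Assumption 2.** $A$ is stable. The $l$ entries of $H$ are linearly independent over $\mathbb R$, and so are the functions $1,J_1,\dots,J_l$.

**Assumption 3.** The noise is a centered stationary Gaussian ARMA process with spectral density $S(\omega)=\sum_s\mathrm E[e_0e_s]e^{-\mathrm js\omega}>0$.

Assumption 1 allows any number of other local minima. The independence in Assumption 2 excludes redundant channels. We can write $e_k=\sum_{t\ge0}b_t\varepsilon_{k-t}$ with i.i.d. standard normal $\varepsilon_k$. Fix $\rho<1$, larger than the spectral radius of $A$, with $b_t=O(\rho^t)$.

By Assumption 2, $\|x\|_*=\max_\omega|H(\omega)x|/S(\omega)^{1/2}$ is a norm on $\mathbb R^l$. The results involve three numbers:

$$\sigma_{\rm s}=S(0)^{1/2},\qquad \frac1{\sigma_{\rm f}}=\min_{Gx=1}\|x\|_*,\qquad r=\operatorname{rank}\mathrm DJ(u^*). \tag{2}$$

Fix a minimizer $v$ in (2). Taking $\omega=0$ shows that $0<\sigma_{\rm f}\le\sigma_{\rm s}$. Since $G\,\mathrm DJ(u^*)=0$, we have $r\le\min(m,l-1)$. Along $\ker\mathrm DJ(u^*)$ every objective is stationary. In the remaining $r$ dimensions the objectives conflict, and only their weighted sum is stationary.

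### 2.2. *Regret of ESC*

A controller specifies, for each horizon $T$, a measurable rule that selects $u_k\in U$ from $z_1,\dots,z_k$ and an independent random seed. Its regret is

$$R_T=\mathrm E\sum_{k=0}^{T-1}\Delta(u_k).$$

By stability, $R_T$ differs by $O(1)$ from the expected excess output $\mathrm E\sum_{k=1}^T(y_k-\min Q)$.

A controller that guesses $u^*$ has zero regret on one plant, so we take the worst case over a shrinking neighborhood. Let $\mathcal N_T$ consist of the plants $(\tilde h,\tilde J)$ of any order, with the same $l$, $\zeta$ and $S$, such that

$$\|\tilde J-J\|_{C^3(U)}\le T^{-1/5},\qquad |\tilde h_s-h_s|\le T^{-1/5}\rho^s\quad(s\ge1).$$

Let $\mathcal N_T^0$ be the subset with $\tilde h=h$, which represents known dynamics. Write $\bar R_T$ and $\bar R_T^0$ for the suprema of $R_T$ over these two sets. On each plant, regret is measured with that plant's own steady-state cost. In the lower bounds, the controller may know $h$, $J$, $\zeta$ and $S$.

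A controller is *settling* if, for every $\epsilon>0$,

$$\sup_{\mathcal N_T}\mathrm E\,\#\{k<T:|u_k-u^*|>\epsilon\}=o(\sqrt T).$$

It is *slow along* $\ell\in\mathbb R^m$ if

$$\sup_{\mathcal N_T}\mathrm E\sum_{k=1}^{T-1}\big(\ell^\top(u_k-u_{k-1})\big)^2=o(\sqrt T),$$

and it is *slow* if this holds for all $\ell$.

**Control objective:** Find the smallest possible limit of $\bar R_T/\sqrt T$, and attain it without knowledge of the plant or the noise.

**Remark 1.** Every controller with $\bar R_T=O(\sqrt T)$ makes $O(\sqrt T)$ large excursions on average. Settling replaces this $O$ by $o$. Slowness expresses time-scale separation: the increments of the input have negligible energy on the scale $\sqrt T$ of the dither energy.

The next assumption is used only to remove the settling requirement.

**Assumption 4.** There are $\Phi\in C^1(U;\mathbb R^m)$ and $L\in\mathbb R^{r\times l}$ with

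$$Lv=0,\qquad \Phi(u^*)=0,\qquad \mathrm D\Phi(u^*)^\top\mathrm D\Phi(u^*)=K,\qquad |\Phi|^2\le2\Delta,$$

such that $\psi=(\Phi_1,\dots,\Phi_r)^\top-LJ$ satisfies $\mathrm D\psi(u^*)=0$ and

$$|\psi(u)-\psi(u')|\le\frac{\sigma_{\rm f}}{\sqrt2\,\sigma_{\rm s}}|\Phi(u)-\Phi(u')|,\qquad u,u'\in U.$$

**Remark 2.** Choose affine input coordinates in which

$$u^*=0,\qquad K=I,\qquad \ker\mathrm DJ(0)=\operatorname{span}(\mathbf e_{r+1},\dots,\mathbf e_m). \tag{3}$$

There is a matrix $L_0$ with $L_0\mathrm DJ(0)=[I_r,0]$. Then $L_*=L_0(I-vG)$ satisfies

$$L_*\mathrm DJ(0)=[I_r,0],\qquad L_*v=0. \tag{4}$$

Near $0$, set $\Phi(u)=\big(2\int_0^1(1-t)\nabla^2Q(tu)\,dt\big)^{1/2}u$. This map is $C^1$, with $\mathrm D\Phi(0)=I$ and $|\Phi|^2=2\Delta$. Hence Assumption 4 holds, with $L=L_*$, on every sufficiently small box around $u^*$. Section 5.2 gives a large box with several local minima on which it holds.

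## 3. ESC Using Slow and Fast Dithers

Set $p=\lceil\ln^2T\rceil$, $N_0=\lceil T^{2/5}\rceil$, $N=\lceil T^{4/5}\rceil$ and $\Omega=\{\pi t/p:t=0,\dots,p\}$. To *measure $u$ with $n$ samples* means to hold $u$ for $p+n$ steps and average the last $n$ outputs.

Every input is projected onto $U$, and the algorithm stops at time $T$. If an operation is undefined, or an estimate $\hat K$ or $\hat S$ is not positive, the current input is held to the end.

### 3.1. *Localization and calibration*

**Step 1.** Put $\delta_\nu=T^{-2^{\nu-m}/10}$ for $\nu=0,\dots,m$. Measure each point of a regular grid of $U$ of mesh at most $\delta_0$, with $O(\delta_0^{-m})$ points, using $\lceil\delta_0^{-4}\rceil$ samples. Let $\hat u$ be the best point.

Then, for $\nu=0,\dots,m$, measure the points of $\hat u+\delta_\nu\{-1,0,1\}^m$ with $\lceil\delta_\nu^{-6}\rceil$ samples. Form central-difference estimates of the gradient and Hessian, and update $\hat u$ by a Newton step. Let $\hat K$ be the last Hessian estimate.

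**Step 2.** Hold $\hat u$ for $p+N_0$ steps. Let $\hat S$ be the Fourier sum of the centered sample autocovariances, at lags $|s|\le p$, of the last $N_0$ outputs.

A *step test at $u$* repeats $N_0$ times the following cycle: apply $\hat u$ for $p$ steps, then $u$ for $p$ steps. Let $Y_s(u)$ be the average output increment $s$ steps after the switch to $u$. Put $Y(\omega,u)=\sum_{s=1}^pY_s(u)e^{-\mathrm js\omega}$.

Run step tests on a regular grid $U_p$ of $p^m$ points of $U$. Choose complex weights $c=(c_\omega)_{\omega\in\Omega}$ by solving the convex program

$$\min\sum_{\omega\in\Omega}|c_\omega|\hat S(\omega)^{1/2}\quad\text{subject to}\quad\Big|\sum_{\omega\in\Omega}\operatorname{Re}\big(c_\omega Y(\omega,u)\big)-Y(0,u)\Big|\le T^{-1/6},\quad u\in U_p. \tag{5}$$

The weights $c^{\rm s}$, equal to $1$ at $\omega=0$ and to $0$ elsewhere, are always feasible. Ties are broken by any measurable rule.

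Run $m$ more step tests to form the $p\times m$ matrix

$$\mathcal Y_{si}=T^{1/10}\,Y_s\big(\hat u+T^{-1/10}\hat K^{-1/2}\mathbf e_i\big).$$

Let $o_1,\dots,o_m$ be its right singular vectors, ordered by decreasing singular value. Let $\hat r$ be the number of singular values above $1/\ln T$. Set $d_i=\hat K^{-1/2}o_i$, and put $c^i=c^{\rm s}$ for $i\le\hat r$ and $c^i=c$ for $i>\hat r$.

### 3.2. *Dithering and commitment*

**Step 3.** For each pair $(i,\omega)$ with $c^i_\omega\ne0$, define the amplitude $a=a_{i\omega}>0$ by

$$2Na^2=|c^i_\omega|\,\hat S(\omega)^{1/2}\sqrt T. \tag{6}$$

Run four blocks $q=0,1,2,3$, with inputs

$$\hat u+a\,d_i\cos(\omega t+q\pi/2),\qquad t=-p,\dots,N-1,$$

in local time $t$. From their outputs $z_{q,t}$, compute

$$Z_{i\omega}=\frac1{2aN}\sum_{q=0}^3\sum_{t=1}^Nz_{q,t}\,e^{-\mathrm j(\omega t+q\pi/2)},\qquad \hat\nabla_i=\sum_\omega\operatorname{Re}(c^i_\omega Z_{i\omega}). \tag{7}$$

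**Step 4.** Hold $\hat u^+=\hat u-\sum_i\hat\nabla_id_i$ until time $T$.

The algorithm uses only $T$ and $U$. We also need two variants. The *slow variant* sets $\hat r=m$. The *informed variant* knows $H$, sets $\hat r=0$, and replaces the constraints in (5) by $\sum_\omega\operatorname{Re}(c_\omega H(\omega))=G$.

**Remark 3.** The update in [1] multiplies $z_k$ by the i.i.d. dither that entered at time $k-1$. The only term of (1) that depends on this dither is $CBJ(u_{k-1})$. The mean update therefore follows the gradient of a smoothed version of $CBJ$, whose stationary points generally differ from those of $GJ$ (see Section 5.2). Program (5) is what makes the dither see $G$. No result of [1] is used below.

## 4. Regret Analysis

Put

$$\Gamma=r\sigma_{\rm s}+(m-r)\sigma_{\rm f}.$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

1. *The algorithm of Section 3 is settling, is slow along every row of $\mathrm DJ(u^*)$, and satisfies $\bar R_T\le(\Gamma+o(1))\sqrt T$.*
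2. *Every settling controller satisfies $\bar R_T\ge(\Gamma-o(1))\sqrt T$.*
3. *The lower bound holds for every controller if $r=0$, if $\sigma_{\rm f}=\sigma_{\rm s}$, or if Assumption 4 holds.*

All the lower bounds come from one condition. Use coordinates with $u^*=0$ and $K=I$, keeping the same sets of plants. For $n\ge2$, let

$$w_s=\frac{1/s}{\sum_{t=1}^n1/t}\quad(1\le s\le n),\qquad [\mathcal E]_n=\sum_{s=1}^nw_s\sum_{k=0}^{T-1}\mathcal E(u_k,u_{k-s}),$$

where $\mathcal E$ is a function on $U\times U$ and time indices in $[\,\cdot\,]_n$ are taken modulo $T$.

**Condition 1** (for a controller and numbers $\sigma_1,\dots,\sigma_m\in[\sigma_{\rm f},\sigma_{\rm s}]$, $\beta\ge0$). For every $\eta>0$ there are

- a map $F\in C^1(U;\mathbb R^m)$ with $F(0)=0$ and $\mathrm DF(0)=I$,
- a matrix $L\in\mathbb R^{m\times l}$ with $Lv=0$, and
- a bounded Borel function $\mathcal E$ with $\sup_{\mathcal N_T}\mathrm E[\mathcal E]_n\le(-2\beta+o(1))\sqrt T$ for each fixed $n$,

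such that, with $\gamma=F-LJ$ and

$$\Psi(u,u')=F(u)^\top F(u')+\sum_{i=1}^m\frac{\sigma_i^2}{2\sigma_{\rm f}^2}\big(\gamma_i(u)-\gamma_i(u')\big)^2,$$

all $u,u'\in U$ satisfy

$$\Psi(u,u')\le\Delta(u)+\Delta(u')+\eta(|u|^2+|u'|^2)+\mathcal E(u,u'). \tag{8}$$

Lemma B.1 shows that Condition 1 implies

$$\bar R_T\ge\Big(\sum_i\sigma_i+\beta-o(1)\Big)\sqrt T, \tag{9}$$

and that (9) holds for $\bar R_T^0$ if $L=0$ throughout. Unless stated otherwise, we take $\beta=0$ and $\mathcal E=0$.

Below, $\chi$ is a smooth function with $0\le\chi\le1$, equal to $1$ for $|u|\le\epsilon$ and to $0$ for $|u|\ge2\epsilon$. A prime on a function denotes its value at $u'$. The letter $\kappa$ denotes constants that do not depend on $\epsilon$.

**Proof of Theorem 1.** Part 1 is Lemma A.2.

*Part 2.* Use the coordinates (3). Let $\Pi=\operatorname{diag}(I_r,0)$, and let $L$ be the matrix $L_*$ of (4) followed by $m-r$ zero rows. Take

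$$F(u)=L(J(u)-J(0))+(I-\Pi)u,$$

with $\sigma_i=\sigma_{\rm s}$ for $i\le r$ and $\sigma_i=\sigma_{\rm f}$ for $i>r$. Then $F(u)=u+O(|u|^2)$, and $\gamma$ equals $(I-\Pi)u$ plus a constant. Hence

$$\Psi=\tfrac12(|u|^2+|u'|^2)-\tfrac12|\Pi(u-u')|^2+O(|u|^3+|u'|^3).$$

Since $\Delta(u)=\frac12|u|^2+O(|u|^3)$, inequality (8) holds for small $\epsilon$ with

$$\mathcal E=\kappa\big(1_{\{|u|>\epsilon\}}+1_{\{|u'|>\epsilon\}}\big)-\tfrac12|\Pi(u-u')|^2. \tag{10}$$

For a settling controller, $\sup\mathrm E[\mathcal E]_n\le o(\sqrt T)$. So (9) gives the claim.

*Part 3.* First take $L=0$, $F=\chi u$ and all $\sigma_i=\sigma_{\rm f}$. Then

$$\Psi=\tfrac12\big(\chi^2|u|^2+\chi'^2|u'|^2\big)\le\Delta+\Delta'+\kappa\epsilon(|u|^2+|u'|^2). \tag{11}$$

Thus every controller satisfies

$$\bar R_T\ge\bar R_T^0\ge(m\sigma_{\rm f}-o(1))\sqrt T. \tag{12}$$

This settles the cases $r=0$ and $\sigma_{\rm f}=\sigma_{\rm s}$.

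Under Assumption 4, choose coordinates with $u^*=0$ and $\mathrm D\Phi(0)=I$, so that $K=I$. Split $\Phi=(\Phi_\parallel,\Phi_\perp)$ after the $r$th entry. Take $F=(\Phi_\parallel,\chi\Phi_\perp)$, pad $L$ with zero rows, and use the $\sigma_i$ of Part 2. Then

$$\Psi=\Phi_\parallel^\top\Phi_\parallel'+\frac{\sigma_{\rm s}^2}{2\sigma_{\rm f}^2}|\psi-\psi'|^2+\tfrac12\big(\chi^2|\Phi_\perp|^2+\chi'^2|\Phi'_\perp|^2\big).$$

Suppose $|u|,|u'|\le\sqrt\epsilon$. Since $\mathrm D\psi(0)=0$, the middle term is $o(1)|u-u'|^2$ as $\epsilon\to0$. The other terms sum to at most $\frac12(|\Phi|^2+|\Phi'|^2)$.

Otherwise, the last term is at most $\kappa\epsilon^2\le\kappa\epsilon(|u|^2+|u'|^2)$. The middle term is at most

$$\tfrac14|\Phi-\Phi'|^2\le\tfrac12\big(|\Phi_\parallel-\Phi_\parallel'|^2+|\Phi_\perp|^2+|\Phi_\perp'|^2\big),$$

so the first two terms sum to at most $\frac12(|\Phi|^2+|\Phi'|^2)$.

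In both cases $|\Phi|^2\le2\Delta$ gives (8) for small $\epsilon$. ∎

The next theorem compares $\Gamma$ with the two natural benchmarks.

**Theorem 2.** *Let Assumptions 1–3 hold.*

1. *Every controller has $\bar R_T^0\ge(m\sigma_{\rm f}-o(1))\sqrt T$. The informed variant has $\bar R_T^0\le(m\sigma_{\rm f}+o(1))\sqrt T$.*
2. *Every slow controller has $\bar R_T^0\ge(m\sigma_{\rm s}-o(1))\sqrt T$. The slow variant is slow and has $\bar R_T\le(m\sigma_{\rm s}+o(1))\sqrt T$.*
3. *Some controller has $\liminf\bar R_T/\sqrt T\le m\sigma_{\rm f}$ if and only if $r=0$ or $\sigma_{\rm f}=\sigma_{\rm s}$.*

**Proof.** The upper bounds are in Lemma A.2, and the lower bound in Part 1 is (12).

For Part 2, take $L=0$, $F=\chi u$ and all $\sigma_i=\sigma_{\rm s}$. This increases the left side of (11) by at most $\mathcal E=\kappa_\epsilon|u-u'|^2$, for a constant $\kappa_\epsilon$. With cyclic indices,

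$$\sum_k|u_k-u_{k-s}|^2\le s^2\sum_k|u_k-u_{k-1}|^2.$$

So a slow controller has $\sup\mathrm E[\mathcal E]_n=o(\sqrt T)$, and (9) applies.

In Part 3, sufficiency follows from Theorem 1. For necessity, let $r\ge1$ and $\sigma_{\rm f}<\sigma_{\rm s}$. Use the coordinates (3), let $L_1$ be the first row of $L_*$, and put $\phi=L_1(J-J(0))-\chi u_1$. For $0<\mu\le1-\sigma_{\rm f}/\sigma_{\rm s}$, take

$$F=\chi u+\mu\phi\,\mathbf e_1,\qquad L=\mu\,\mathbf e_1L_1,\qquad \sigma_1=\frac{\sigma_{\rm f}}{1-\mu},\qquad \sigma_i=\sigma_{\rm f}\quad(i>1).$$

Then $\gamma_1$ equals $(1-\mu)\chi u_1$ plus a constant, and

$$\Psi=\tfrac12\big(\chi^2|u|^2+\chi'^2|u'|^2\big)+\mu(\chi u_1\phi'+\chi'u_1'\phi)+\mu^2\phi\phi'.$$

Let $\Theta=(1-\chi)|u|^2$. Treating $|u|\le2\epsilon$ and $|u|>2\epsilon$ separately gives

$$|\phi|\le\kappa(1-\chi+\epsilon)|u|,\qquad \Delta\ge\tfrac12\chi^2|u|^2+\kappa^{-1}\Theta-\kappa\epsilon|u|^2.$$

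Moreover, $\chi(1-\chi')\ne0$ forces $|u|\le2|u'|$. Hence the last two terms of $\Psi$ sum to at most $\kappa\mu(\Theta+\Theta')+\kappa\epsilon(|u|^2+|u'|^2)$. Therefore (8) holds for some $\mu>0$ that does not depend on $\epsilon$. By (9), every controller has $\liminf\bar R_T/\sqrt T\ge m\sigma_{\rm f}+\mu\sigma_{\rm f}$. ∎

**Corollary 3.** *Let Assumptions 1–3 hold, and consider a settling controller.*

1. *If $\liminf_T T^{-1/2}\inf_{\mathcal N_T}\mathrm E\sum_{k=1}^{T-1}|\mathrm DJ(u^*)(u_k-u_{k-1})|^2>0$, then $\liminf\bar R_T/\sqrt T>\Gamma$.*
2. *If the controller is slow along $Kd$ for some nonzero $d\in\ker\mathrm DJ(u^*)$, then $\liminf\bar R_T/\sqrt T\ge\Gamma+\sigma_{\rm s}-\sigma_{\rm f}$.*

**Proof.** Return to the proof of Theorem 1, Part 2. Let $D_s^2=\sum_k|\Pi(u_k-u_{k-s})|^2$, with cyclic indices. The triangle inequality gives $D_1\le D_s+D_{s-1}$, and $D_0=0$. Since $w_s$ decreases,

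$$\sum_sw_sD_s^2\ge\tfrac12\sum_sw_s(D_s^2+D_{s-1}^2)\ge\tfrac14D_1^2.$$

Under the first hypothesis, the function (10) therefore satisfies Condition 1 with some $\beta>0$.

For the second claim, choose the coordinates (3) with $\mathbf e_m$ parallel to $d$. The controller is then slow in the $m$th coordinate. Raise $\sigma_m$ to $\sigma_{\rm s}$, and add a multiple of the squared $m$th coordinate of $u-u'$ to $\mathcal E$. ∎

**Remark 4.** It matters that $\mathcal N_T$ keeps the number of objectives fixed. Append an objective $J_{l+1}=0$ with impulse response $(w_s)$, and let it be perturbed too. The proof of (12) uses only $Gv=1$ and the value of $\|v\|_*$, so it applies with $v=\mathbf e_{l+1}$. By (B.3), this value tends to $1/\sigma_{\rm s}$ as $n\to\infty$. Hence, if small hidden objectives with arbitrary stable filters are admitted, no controller improves on the constant $m\sigma_{\rm s}$.

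## 5. Examples

### 5.1. *A single objective*

Take the scalar linear block of [1, Section 5.1], with $H(\omega)$ proportional to $1/(e^{\mathrm j\omega}+0.5)$. Take also the noise used there,

$$e_k=0.3e_{k-1}-0.15e_{k-2}+\varepsilon_k+0.2\varepsilon_{k-1},$$

up to scale. Let the cost satisfy Assumption 1. Since $l=1$, we have $r=0$. Each of the three factors of $|H|/S^{1/2}$ is largest at $\omega=\pi$, so

$$\frac{\sigma_{\rm s}}{\sigma_{\rm f}}=\frac{1.5}{0.5}\cdot\frac{1.45}{0.85}\cdot\frac{1.2}{0.8}\approx7.7 .$$

Every slow controller thus loses at least this factor, while ignorance of the dynamics costs nothing to first order.

### 5.2. *Two conflicting objectives*

Take the two-state block of [1, Section 5.2], for which

$$H(\omega)=\frac{[\,2\xi-\frac12,\ \xi+1\,]}{\xi^2+\frac14},\quad \xi=e^{\mathrm j\omega},\qquad G=[1.2,\ 1.6],$$

and let the noise be white with variance $\sigma^2$. If $Gx=1$, the numerator of $Hx$ is $\alpha_1\xi+\alpha_0$ with $\alpha_0+\alpha_1=5/4$. Its modulus is smallest at every frequency when $\alpha_0=\alpha_1$, that is, for $v=(0,5/8)^\top$. Then

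$$|H(\omega)v|^2=\frac{25(1+\cos\omega)}{2(9+16\cos^2\omega)}.$$

The maximum is $25/16$, attained at $\cos\omega=1/4$. Hence $\sigma_{\rm f}=0.8\sigma$.

On $U=[-5,5]^2$, let $J_1(u)=u_1$, and choose $J_2$ so that

$$Q(u)=\tfrac12|u|^2+10\sin^4u_1+10\sin^4u_2 .$$

This cost has several local minima, and $r=1$. Assumption 4 holds with $\Phi(u)=u$, $L=[1,0]$ and $\psi=0$. The optimal regret constants are therefore as follows.

| Setting | Optimal constant |
|---|---|
| Slow controllers | $2\sigma$ |
| All controllers, unknown dynamics | $1.8\sigma$ |
| All controllers, known dynamics | $1.6\sigma$ |

Here $CB=[2,1]$, and the gradient of $CBJ$ at $u^*=0$ is $(1.25,0)^\top\ne0$. This illustrates Remark 3.

## 6. Concluding Remarks

For settling controllers, the price of not knowing the dynamics is exactly $r(\sigma_{\rm s}-\sigma_{\rm f})\sqrt T$ to first order. The price of separating time scales in every direction is a further $(m-r)(\sigma_{\rm s}-\sigma_{\rm f})\sqrt T$. Neither depends on the curvature of the cost.

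One case is not determined. If $r>0$, $\sigma_{\rm f}<\sigma_{\rm s}$ and Assumption 4 fails, a non-settling controller might profit from calibrating the filters with large excursions. For unrestricted controllers we then prove only that the optimal constant lies in $(m\sigma_{\rm f},\Gamma]$. The results are asymptotic, and the algorithm is not tuned for short horizons. Unknown horizons and dynamics of known order are not treated.

## Appendix A. Analysis of the Algorithm

Let the true plant be $(\tilde h,\tilde J)\in\mathcal N_T$, and mark its quantities with tildes. All estimates are uniform over $\mathcal N_T$ for large $T$. The symbol $O^*$ hides powers of $\ln T$.

By Assumption 1, $\tilde Q$ has a unique minimizer $\tilde u=u^*+O(T^{-1/5})$, and

$$\kappa^{-1}|u-\tilde u|^2\le\tilde\Delta(u)\le\kappa|u-\tilde u|^2,\qquad u\in U. \tag{A.1}$$

Transients older than $p$ steps are $O(\rho^p)$, which is smaller than every power of $1/T$.

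**Lemma A.1.** *There is an event $\mathcal A$ of probability $1-O(T^{-2})$, determined by the noise up to the end of Step 2, on which the following hold.*

- *(a) Steps 1 and 2 last $O^*(T^{3/5})$ steps and incur regret $O^*(T^{2/5})$.*
- *(b) $|\hat u-\tilde u|=O^*(T^{-1/5})$, $\hat K=K+O^*(T^{-1/10})$, and $\hat S=S+o(1)$ uniformly in $\omega$.*
- *(c) $\hat r=r$, and $|\mathrm DJ(u^*)d_i|=O^*(T^{-1/10})$ for $i>r$.*
- *(d) $\sum_\omega|c_\omega|\hat S(\omega)^{1/2}=\sigma_{\rm f}+o(1)$ and $\sum_\omega\operatorname{Re}(c_\omega\tilde H(\omega))=\tilde G+O(T^{-1/6})$.*

**Proof.** The sampling times in Steps 1 and 2 are deterministic. Since $S$ is bounded, an average of $n$ distinct noise values has variance $O(1/n)$. Each sample autocovariance of the noise is a Gaussian quadratic form with variance $O(1/N_0)$ and bias $O(p/N_0)$.

A centered Gaussian linear or quadratic form exceeds $t$ standard deviations in modulus with probability at most $\kappa e^{-t/\kappa}$; see [21]. Let $\mathcal A$ be the event that each of these $O^*(T)$ forms is within $\ln^2T$ standard deviations of its mean. It has the stated probability, and on it $\hat S=S+O^*(T^{-1/5})$.

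*Step 1.* The grid values have errors $O^*(\delta_0^2)$, so (A.1) gives $|\hat u-\tilde u|=O^*(\delta_0)$. The grid search takes $O^*(\delta_0^{-m-4})\le O^*(T^{1/4})$ steps.

Suppose $|\hat u-\tilde u|=O^*(\delta_\nu)$ at the start of round $\nu$. The measured values have errors $O^*(\delta_\nu^3)$. The gradient and Hessian estimates then have errors $O^*(\delta_\nu^2)$ and $O^*(\delta_\nu)$, so the Newton step leaves an error $O^*(\delta_\nu^2)$. The round has regret $O^*(\delta_\nu^{-4})$.

Since $\delta_{\nu+1}=\delta_\nu^2$ and $\delta_m=T^{-1/10}$, this proves (b). Step 2 lasts $O^*(T^{2/5})$ steps, so (a) follows.

*Directions.* By (1),

$$Y_s(u)=\tilde h_s\big(\tilde J(u)-\tilde J(\hat u)\big)+O^*(T^{-1/5}). \tag{A.2}$$

Let $\mathsf h$ be the matrix with rows $h_1,\dots,h_p$. By Assumption 2, its $l$ singular values are bounded above and away from zero. Taylor's formula and (A.2) give

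$$\mathcal Y=\mathsf h\,\mathrm DJ(u^*)\hat K^{-1/2}+O^*(T^{-1/10}).$$

By Weyl's inequality, $r$ singular values of $\mathcal Y$ are bounded away from zero and the others are $O^*(T^{-1/10})$. This proves (c).

*Weights.* The norms $\max_{\omega\in\Omega}|\tilde H(\omega)x|/S(\omega)^{1/2}$ converge to $\|x\|_*$, uniformly on the unit sphere. With respect to them, the functional $x\mapsto\tilde Gx$ has norm $\sigma_{\rm f}+o(1)$. Apply the Hahn–Banach theorem in $\mathbb C^\Omega$, viewed as a real space with the maximum norm. It gives weights $c^\circ$ with

$$\sum_\omega\operatorname{Re}(c^\circ_\omega\tilde H(\omega))=\tilde G,\qquad \sum_\omega|c^\circ_\omega|S(\omega)^{1/2}=\sigma_{\rm f}+o(1). \tag{A.3}$$

By (A.2), these weights are feasible in (5). So the value of (5) is at most $\sigma_{\rm f}+o(1)$, and $\sum_\omega|c_\omega|=O(1)$.

Choose $l+1$ points whose images under $J$ are affinely independent, and let $u^0,\dots,u^l$ be the nearest points of $U_p$. The matrix with columns $\tilde J(u^t)-\tilde J(u^0)$, $1\le t\le l$, has a bounded inverse. Subtracting the constraint at $u^0$ from that at $u^t$, and using (A.2), gives the second part of (d). Multiplying that identity by $v$ yields

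$$1-o(1)\le\sum_\omega|c_\omega||H(\omega)v|\le\sigma_{\rm f}^{-1}\sum_\omega|c_\omega|S(\omega)^{1/2}.$$

This completes (d). ∎

**Lemma A.2.** *Part 1 of Theorem 1 holds, and so do the claims about the two variants in Theorem 2.*

**Proof.** The complement of $\mathcal A$ contributes $O(T^{-1})$ to the regret and to the sums that define settling and slowness. Work on $\mathcal A$, and put $\hat\sigma_i=\sum_\omega|c^i_\omega|\hat S(\omega)^{1/2}$. Then $\sum_i\hat\sigma_i=\Gamma+o(1)$. By (6), all amplitudes satisfy $a^2=O(T^{-3/10})$. Step 3 lasts $O^*(T^{4/5})$ steps, and its inputs are interior to $U$.

*Cost of the dither.* Expand $\tilde Q$ at $\hat u$. The linear terms cancel over the four phases. Also $\sum_q\cos^2(\omega t+q\pi/2)=2$ and $d_i^\top\nabla^2\tilde Q(\hat u)d_i=1+o(1)$. By (6), the regret of Step 3 is

$$O^*(T^{4/5})\,\tilde\Delta(\hat u)+(1+o(1))\sum_{i,\omega}Na_{i\omega}^2=\big(\tfrac12\Gamma+o(1)\big)\sqrt T. \tag{A.4}$$

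*Bias.* Expand $\tilde J$ at $\hat u$ in (7). The constant and quadratic terms cancel between the phases $q$ and $q+2$. Since $\sum_qe^{-\mathrm jq\pi}=0$, the linear term contributes exactly $\tilde H(\omega)\mathrm D\tilde J(\hat u)d_i$, apart from the transient. The cubic remainder contributes $O(a^2)$.

By (6), $|c^i_\omega|/a_{i\omega}=O(T^{3/20})$, so transients are negligible in $\hat\nabla_i$. The noise-free part of $\hat\nabla_i$ is therefore

$$d_i^\top\nabla\tilde Q(\hat u)+\Big(\sum_\omega\operatorname{Re}(c^i_\omega\tilde H(\omega))-\tilde G\Big)\mathrm D\tilde J(\hat u)d_i+O(T^{-3/10}). \tag{A.5}$$

For $i\le r$ the middle term is zero. For $i>r$, Lemma A.1 bounds it by

$$O(T^{-1/6})\,O^*(T^{-1/10})=O^*(T^{-4/15})=o(T^{-1/4}).$$

*Variance.* Let $e_k^\circ=\sum_{t<p}b_t\varepsilon_{k-t}$. With probability $1-O(T^{-2})$ we have $\max_{k\le T}|e_k-e_k^\circ|\le T^{-2}$, and such an error is negligible in (7).

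Let $\xi_i$ be the contribution of $e^\circ$ to $\hat\nabla_i$. Different blocks use disjoint sets of innovations, all later than Step 2. Conditionally on the innovations up to the end of Step 2, the $\xi_i$ are thus centered Gaussian.

We use the identity $\sum_q\cos(\alpha+q\pi/2)\cos(\alpha'+q\pi/2)=2\cos(\alpha-\alpha')$. It shows that the four blocks of $(i,\omega)$ contribute the variance

$$\frac{|c^i_\omega|^2}{2a^2N^2}\sum_{t,t'=1}^N\mathrm E[e^\circ_te^\circ_{t'}]\cos\omega(t-t')=\frac{|c^i_\omega|^2\,(S(\omega)+o(1))}{2a^2N},$$

uniformly in $\omega$. By (6), the conditional variance of $\xi_i$ is $(\hat\sigma_i+o(1))T^{-1/2}$. In particular, $\max_i|\xi_i|\le T^{-1/5}$ except on a further event of probability $O(T^{-2})$.

*Cost of commitment.* We have $\sum_id_id_i^\top=\hat K^{-1}$. Lemma A.1(b) gives

$$\hat u-\tilde u-\hat K^{-1}\nabla\tilde Q(\hat u)=O^*(T^{-3/10}).$$

Outside the exceptional events, (A.5) then yields

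$$\hat u^+-\tilde u=-\sum_i\xi_id_i+O^*(T^{-4/15}).$$

The $d_i$ are orthonormal with respect to $\hat K$, so $\tilde\Delta(\hat u^+)\le(\frac12+o(1))|\xi|^2+o(T^{-1/2})$. Step 4 therefore has expected regret at most $(\frac12\Gamma+o(1))\sqrt T$. Adding (A.4) and Lemma A.1(a) proves the regret bound.

*Settling and slowness.* Apart from the $O^*(T^{2/5})$ steps of the grid search and Step 2, all inputs are within $o(1)$ of $u^*$. So the algorithm is settling.

The input changes only $O^*(T^{2/5})$ times outside the blocks with $\omega\ne0$. Those blocks have total dither energy $O(\sqrt T)$, in directions with $\mathrm DJ(u^*)d_i=o(1)$. Hence the algorithm is slow along the rows of $\mathrm DJ(u^*)$.

*Variants.* In both variants the middle term of (A.5) vanishes for every $i$. For the slow variant, $\hat\sigma_i=\sigma_{\rm s}+o(1)$ and there are no blocks with $\omega\ne0$. For the informed variant on $\mathcal N_T^0$, (A.3) gives $\hat\sigma_i\le\sigma_{\rm f}+o(1)$. The rest of the proof is unchanged. ∎

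## Appendix B. The Information Bound

**Lemma B.1.** *Under Assumptions 1–3, Condition 1 implies (9). If $L=0$ for every $\eta$, then (9) holds with $\bar R_T^0$ in place of $\bar R_T$.*

**Proof.** Pass to a sequence of horizons along which $\bar R_T/\sqrt T$ converges to its lower limit, which we may assume finite. Fix $M\ge1$ and $\eta>0$, and take $F,L,\mathcal E$ from Condition 1.

We may assume that $F$ is smooth. Indeed, approximate it in $C^1$ by a polynomial with the same value and derivative at $0$. This changes $\Psi$ by an arbitrarily small multiple of $|u|^2+|u'|^2$, and $\eta$ is arbitrary.

The integer $n$ is fixed in Step 3. Constants in $O(\cdot)$ may depend on $M,\eta,F,L,n$, but not on $T$. Put $\mathcal D=\sum_{k<T}|u_k|^2$.

*Step 1: a linear family of plants.* For a sequence $f$, write $f(\omega)=\sum_kf_ke^{-\mathrm jk\omega}$. Let $g_s=h_sv$. Then $g(0)=1$ and

$$\frac{|g(\omega)|^2}{S(\omega)}\le\sigma_{\rm f}^{-2},\quad\text{with value }\sigma_{\rm s}^{-2}\text{ at }\omega=0. \tag{B.1}$$

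For $\vartheta=(\theta,\theta_0)\in\mathbb R^m\times\mathbb R$, define

$$h^\vartheta=h-(g*w)\,\theta^\top L,\qquad J^\vartheta=J+v(\theta_0-\theta^\top\gamma).$$

These are stable plants of finite order, and $h^\vartheta=h$ if $L=0$.

Identify a function of $u$ with the sequence of its values at $u_0,\dots,u_{T-1}$, extended by zero. Let $\mathbf 1$ be the indicator of $\{0,\dots,T-1\}$. Since $Lv=0$, the output is exactly affine in $\vartheta$:

$$z=\zeta+h*J+g*\Big(\theta_0\mathbf 1-\sum_i\theta_i\big[\gamma_i+w*(F_i-\gamma_i)\big]\Big)+e. \tag{B.2}$$

The steady-state cost is $Q^\vartheta=Q+\theta_0-\theta^\top F$.

Draw $\vartheta$ from $\mathcal N(0,\tau^2I)$ with $\tau=MT^{-1/4}$, independently of the noise and the seed. The event $\mathcal B=\{|\vartheta|\le\tau\ln T\}$ fails with probability smaller than every power of $1/T$. On $\mathcal B$, the plant lies in $\mathcal N_T$ for large $T$.

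*Step 2: the posterior.* Write (B.2), for $1\le k\le T$, as $z=z^\circ+\Xi\vartheta+e$. Given the seed, the $k$th rows of $z^\circ$ and $\Xi$ depend only on $z_1,\dots,z_{k-1}$. The map $z\mapsto e$ is therefore a triangular shear and preserves Lebesgue measure.

Thus the likelihood is the density of $e$, evaluated at $z-z^\circ-\Xi\vartheta$. The posterior is Gaussian with precision

$$\Lambda=\tau^{-2}I+\Xi^\top\Sigma^{-1}\Xi,$$

where $\Sigma$ is the covariance of $(e_1,\dots,e_T)$.

Let $\bar F_i=T^{-1}\sum_{k<T}F_i(u_k)$, which is a function of the data and the seed. Put $\alpha_i=(\mathbf e_i,\bar F_i)$ and $\Lambda_i=\alpha_i^\top\Lambda\alpha_i$. By the Cauchy–Schwarz inequality,

$$\mathrm E\big[(\bar F_i-\theta_i)^2\mid z,\text{seed}\big]\ge(\Lambda^{-1})_{ii}\ge1/\Lambda_i .$$

*Step 3: the information.* Fix $i$, and put $f=F_i-\bar F_i\mathbf 1$ and $\varphi=\gamma_i-\gamma_i(0)\mathbf 1$. These sequences are bounded, and $\|f\|^2+\|\varphi\|^2=O(\mathcal D)$ with a constant independent of $n$.

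By (B.2), $-\Xi\alpha_i$ is the restriction to $1\le k\le T$ of

$$g*\big[w*f+\varphi-w*\varphi\big]+(\gamma_i(0)-\bar F_i)\,g*(\mathbf 1-w*\mathbf 1).$$

The last term has $\ell^2$ norm $O(1)$.

If $x\in\ell^2(\mathbb Z)$ has restriction $x_{[T]}$ to $1\le k\le T$, then Parseval's identity gives

$$x_{[T]}^\top\Sigma^{-1}x_{[T]}=\sup_{b\in\mathbb R^T}\big(2b^\top x_{[T]}-b^\top\Sigma b\big)\le\int\frac{|x(\omega)|^2}{S(\omega)},$$

where $\int$ denotes the mean over $[-\pi,\pi]$.

The kernel $w$ is chosen because its frequency response is almost real. Uniformly for $|\omega|\le\pi$,

$$w(\omega)=\lambda_n(\omega)+O(1/\ln n),\qquad \lambda_n(\omega)=\frac{\ln\min(n,\pi/|\omega|)}{\ln n}\in[0,1], \tag{B.3}$$

with an absolute constant. To see this, split $\sum_{s\le n}e^{-\mathrm js\omega}/s$ at $s=\pi/|\omega|$. In the first part, use $|e^{-\mathrm js\omega}-1|\le s|\omega|$. The second part is $O(1)$ by Abel summation.

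For complex $X_1,X_2$, convexity gives

$$|\lambda_nX_1+(1-\lambda_n)X_2|^2\le\lambda_n|X_1|^2+(1-\lambda_n)|X_2|^2.$$

As $n\to\infty$, $\lambda_n\to0$ uniformly outside any neighborhood of $0$. So (B.1) and continuity give $\lambda_n|g|^2/S\le\lambda_n\sigma_{\rm s}^{-2}+o(1)$, uniformly in $\omega$. Put $W=\operatorname{Re}w(\omega)$. Using (B.3) and $\sigma_i\le\sigma_{\rm s}$, we obtain

$$\sigma_i^2\frac{|g|^2}{S}\big|wX_1+(1-w)X_2\big|^2\le W|X_1|^2+\frac{\sigma_i^2}{\sigma_{\rm f}^2}(1-W)|X_2|^2+\eta_n(|X_1|^2+|X_2|^2), \tag{B.4}$$

where $\eta_n\to0$. Fix $n$ so large that $\eta_n(\|f\|^2+\|\varphi\|^2)\le\eta\mathcal D$ for all $i$ and all input sequences.

Parseval's identity also gives

$$\int W|f(\omega)|^2=\sum_sw_s\sum_kf_kf_{k-s},\qquad \int(1-W)|\varphi(\omega)|^2=\tfrac12\sum_sw_s\sum_k(\varphi_k-\varphi_{k-s})^2.$$

Taking the time indices modulo $T$ changes these sums by $O(1)$. With that convention, set

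$$V_i=\sum_sw_s\sum_{k=0}^{T-1}\Big[f_kf_{k-s}+\frac{\sigma_i^2}{2\sigma_{\rm f}^2}(\varphi_k-\varphi_{k-s})^2\Big].$$

Integrate (B.4) with $X_1=f(\omega)$ and $X_2=\varphi(\omega)$. The remainder of norm $O(1)$ adds $O(1+\sqrt{\mathcal D})$. The prior adds $\tau^{-2}(1+\bar F_i^2)$ to $\Lambda_i$, and $\tau^{-2}\bar F_i^2=O(\mathcal D/\sqrt T)$. For large $T$, therefore,

$$\sigma_i^2\Lambda_i\le V_i+2\eta\mathcal D+\sigma_{\rm s}^2M^{-2}\sqrt T+O(1).$$

Combine this with Step 2 and the inequality $\sigma_i^2\Lambda_i+T/\Lambda_i\ge2\sigma_i\sqrt T$. The result is

$$\mathrm E\big[V_i+T(\bar F_i-\theta_i)^2\big]\ge2\sigma_i\sqrt T-2\eta\,\mathrm E\mathcal D-\sigma_{\rm s}^2M^{-2}\sqrt T-O(1). \tag{B.5}$$

*Step 4: the regret.* On $\mathcal B$, we have $\min Q^\vartheta\le Q^\vartheta(\theta)=Q(0)+\theta_0-\frac12|\theta|^2+O(|\theta|^3)$. Hence

$$\Delta^\vartheta(u)\ge\Delta(u)-\theta^\top F(u)+\tfrac12|\theta|^2-O(|\theta|^3).$$

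Add this inequality at $u_k$ and at $u_{k-s}$, and apply (8). The terms in $F$ and $\theta$ combine into $(F(u_k)-\theta)^\top(F(u_{k-s})-\theta)$. With cyclic indices,

$$\sum_k(F_i(u_k)-\theta_i)(F_i(u_{k-s})-\theta_i)=\sum_kf_kf_{k-s}+T(\bar F_i-\theta_i)^2 .$$

Averaging over $s$ with the weights $w_s$, and using $T|\theta|^3=o(\sqrt T)$, we get on $\mathcal B$

$$2\sum_{k<T}\Delta^\vartheta(u_k)\ge\sum_i\big[V_i+T(\bar F_i-\theta_i)^2\big]-2\eta\mathcal D-[\mathcal E]_n-o(\sqrt T).$$

The terms on the right are always $O(T(1+|\theta|^2))$, so the complement of $\mathcal B$ contributes $o(1)$ to their expectations. By (B.5) and Condition 1,

$$2\bar R_T\ge2\Big(\sum_i\sigma_i+\beta\Big)\sqrt T-(2m+2)\eta\,\mathrm E\mathcal D-m\sigma_{\rm s}^2M^{-2}\sqrt T-o(\sqrt T). \tag{B.6}$$

It remains to bound $\mathrm E\mathcal D$. On $\mathcal B$, the minimizer $u^\vartheta$ tends to $0$ and solves $\nabla Q(u)=\mathrm DF(u)^\top\theta$. So $|u^\vartheta|\le4|\theta|$ for large $T$. By (A.1),

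$$\mathrm E\mathcal D\le\kappa\big(\bar R_T+M^2\sqrt T\big)+o(1),$$

where $\kappa$ does not depend on $M$, $\eta$, $F$, $L$ or $n$.

Divide (B.6) by $2\sqrt T$. Let $T\to\infty$, then $\eta\to0$, then $M\to\infty$. This gives (9).

If $L=0$, all the plants used on $\mathcal B$ lie in $\mathcal N_T^0$, and the same proof applies to $\bar R_T^0$. ∎
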